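# The optimal growth and vanishing exponent for m-accretive operators in atomless $L^p$ spaces, $p\ne2$, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, $p\neq2$, and let $\mu$ be an atomless $\sigma$-finite measure. We prove that the size of an m-accretive operator on real $L^p(\mu)$ in a ball of radius $r$ controls its size in the concentric ball of radius $R\ge r$. Up to a constant and a logarithmic term, the factor is $(R/r)^{\kappa_p}$, where
$$\kappa_p=1+\Big(\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}\Big)^{-2}.$$
This exponent is optimal. It follows that an m-accretive operator vanishing at one point to an order greater than $\kappa_p$ is zero, and that one whose domain has an interior point is everywhere defined and has polynomial growth. We give applications to nonexpansive mappings and to forward-backward splitting.

*2020 Mathematics Subject Classification.* 47H06; 47H09; 46E30; 47A12.

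*Key words and phrases.* Accretive operator; nonexpansive mapping; unique continuation; doubling inequality; measure of noncompactness.

## 1. Introduction

Let $E=L^p(\mu)$ be a real Lebesgue space with $1<p<\infty$, and let $p'=p/(p-1)$. For a number or a function $x$, put $x^*=|x|^{p-1}\operatorname{sign}x$. For $x\ne0$ in $E$, the normalized duality mapping is $jx=\|x\|^{2-p}x^*$. We write $\mathbb B(x,r)$ for a closed ball. The Hausdorff measure of noncompactness of $Y\subset E$ is
$$\chi(Y)=\inf\{m>0: Y\subset K+\mathbb B(0,m)\text{ for some finite }K\subset E\},$$
with $\inf\emptyset=\infty$.

An operator $A:E\to2^E$, with domain $D(A)=\{x:Ax\neq\emptyset\}$, is called

(i) *accretive* if $\langle y-y',(x-x')^*\rangle\ge0$ whenever $y\in Ax$ and $y'\in Ax'$;

(ii) *m-accretive* if, in addition, $I+\lambda A$ is onto for every $\lambda>0$;

(iii) *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if it is single-valued and $\langle Ax-Ax',j(x-x')\rangle\ge\alpha\|Ax-Ax'\|^2$ on its domain.

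We put $|Ax|=\inf\{\|y\|:y\in Ax\}$. The resolvent $J^A_\lambda=(I+\lambda A)^{-1}$ of an m-accretive operator is nonexpansive, that is, $1$-Lipschitz. If $T$ is nonexpansive, then $I-T$ is accretive.

Okeke, Ogbuisi and Mewomo [9] considered the problem
$$0\in(A_i+B_i)x,\qquad i=1,\dots,N.\tag{1}$$
Here the $A_i$ are m-accretive with domains in a closed convex set $C$, and the $B_i$ are inverse strongly accretive on $C$. Their method combines a Meir-Keeler contraction with mappings of the form
$$P=a_0I+\sum_{i=1}^Na_iJ^{A_i}_{r_i}(I-r_iB_i),\tag{2}$$
and it drives the residual $x-Px$ to zero. Their application takes place in $W=L^p(0,T;L^p(\Omega))$, $p\ge2$, which is a Lebesgue space over an atomless measure.

For $p=2$, the data of (1) near one point say little about the data elsewhere. The domain of an m-accretive operator can be a ball, and so can its zero set. The residual can be arbitrarily flat at an isolated solution. We ask how much of this freedom remains in $W$ when $p\neq2$:

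*How flat can a nonzero m-accretive operator be at a zero, and how fast can it grow once it is bounded on one ball?*

Several earlier results bear on this question. In 1972, Fitzpatrick, Hess and Kato [5] proved that accretive operators are locally bounded at interior points of their domains when the dual space is uniformly convex. Bruck [3] showed that, in dimension at least three, only Hilbert spaces admit a nonexpansive retraction onto a bounded smooth convex body. Kovalev [6] obtained quasisymmetry estimates for monotone mappings in Hilbert spaces under an additional angle condition.

For $p\ne2$, Benyamini and Lin [2] proved that $\|I+K\|>1$ for every nonzero compact linear operator $K$ on $L^p[0,1]$. Recently, Wu [11] obtained the nonlinear estimate
$$\operatorname{Lip}(I+K)\ge1+c\operatorname{Lip}(K)\tag{3}$$
for locally compact Lipschitz mappings on open convex sets, in a class of spaces that includes these. Wu also showed that continuous locally compact accretive mappings on such subsets of $L^p[0,1]$ are constant. This is the closest result that we know. It assumes compactness near every point, and it does not address orders of vanishing or growth.

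In this paper we show that, for atomless $\mu$ and $p\neq2$, both parts of the question are governed by the number
$$\kappa_p=1+\frac1{M_p^2},\qquad M_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}.\tag{4}$$
The constant $M_p$ comes from the theory of the numerical index [8], and Chiclana [4] recently completed the proof that it is the numerical index of real $\ell_p^2$. For instance, $\kappa_4=9$ and $\kappa_6=5$.

Our main result, Theorem 3.3, compares an arbitrary m-accretive operator on two concentric balls, with the optimal exponent $\kappa_p$. The operator need not be continuous or single-valued. We then apply the result to nonexpansive mappings and to (2). For example, a nonexpansive self-mapping of $L^4[0,1]$ with $\|Tx-x\|=O(\|x\|^s)$ at the origin must be the identity if $s>9$, but need not be if $s=9$.

## 2. Preliminaries

From now on, $1<p<\infty$, $p\ne2$, the measure $\mu$ is nonzero, atomless and $\sigma$-finite, and $E=L^p(\mu)$. We put
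$$\kappa=\kappa_p,\qquad\theta=\frac{\kappa+p-1}{p},\qquad\Gamma(t)=t^\kappa(1+\log t)^\theta\quad(t\ge1).$$
Note that $\Gamma(st)\le\Gamma(s)\Gamma(t)$. The symbol $c_p$ denotes a positive constant that depends only on $p$ and may change from line to line. Expectation is denoted by $\mathbb E$.

**Theorem 2.1.** (Martin [7]) *Every continuous accretive mapping $F:E\to E$ is m-accretive.*

**Lemma 2.2.** (see [1, Section 3.1]) *Let $A$ be m-accretive on $E$, and let $A_\lambda=\lambda^{-1}(I-J^A_\lambda)$ for $\lambda>0$.*

(i) *$A_\lambda:E\to E$ is Lipschitz and accretive, and $A_\lambda x\in A(J_\lambda^Ax)$.*

(ii) *If $y\in Ax$, then $\|A_\lambda x\|\le\|y\|$ and $A_\lambda(x+\lambda y)=y$.*

(iii) *If $\sup_{\lambda>0}\|A_\lambda x\|<\infty$, then $x\in D(A)$.*

Part (iii) follows from (i), the reflexivity of $E$ and the demiclosedness of $A$. The next two lemmas supply the random variables used in our proofs.

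**Lemma 2.3.** (i) *There is a two-valued random variable $\xi$ with $\mathbb E|\xi|^p=1$ and $\mathbb E\xi\cdot\mathbb E(\xi^*)=-M_p^2$.*

(ii) *For all $\alpha,\beta\in\mathbb R$ there is a finitely valued random variable $h$ with $\mathbb Eh=\alpha$, $\mathbb E(h^*)=\beta^*$ and $|h|\le c_p\max\{|\alpha|,|\beta|\}$.*

(iii) *For all $x,h\in E$ we have $\langle h,x^*\rangle\langle x,h^*\rangle\ge-M_p^2\|x\|^p\|h\|^p$.*

*Proof.* (i) Let $\tau\in(0,1)$ attain the maximum in (4). Give $\xi$ the values $1/\tau$ and $-\tau$ with probabilities $\tau^p/(1+\tau^p)$ and $1/(1+\tau^p)$. Then $\mathbb E|\xi|^p=1$ and
$$\mathbb E\xi=-\mathbb E(\xi^*)=\frac{\tau^{p-1}-\tau}{1+\tau^p}.$$

(ii) Since $p\ne2$, the vectors $(1,1)$ and $(2,2^{p-1})$ are linearly independent. So the convex hull of the four points $(t,t^*)$, $t=\pm1,\pm2$, contains a neighbourhood of the origin. This gives $h$ with $|h|\le2$ for all sufficiently small $\alpha,\beta$. The general case follows by multiplying $\alpha,\beta,h$ by a common positive number.

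(iii) We may assume that $\|x\|=\|h\|=1$. By (4), homogeneity and symmetry,
$$|a^*b-ab^*|\le M_p(|a|^p+|b|^p)\qquad(a,b\in\mathbb R).$$
Integration shows that $\alpha=\langle h,x^*\rangle$ and $\beta=\langle x,h^*\rangle$ satisfy $|\alpha-\beta|\le2M_p$. Hence $\alpha\beta\ge-(\alpha-\beta)^2/4\ge-M_p^2$. □

For $s\in\mathbb R$ put $\hat s=\max\{1,|s|\}$, and let $U=1+3^{1/(p-1)}$. Part (ii) below is an integration by parts formula of the kind used in Stein's method [10].

**Lemma 2.4.** *Let $0<\epsilon\le1$, and let $\zeta$ have the probability density $\rho(s)=a_\epsilon\hat s^{-p-1-\epsilon}$.*

(i) *$\mathbb E\hat\zeta^p\le2/\epsilon$.*

(ii) *There is a function $w$ with $\hat s^p/(1+\epsilon)\le w(s)\le2\hat s^p$ such that, for every bounded Lipschitz $f:\mathbb R\to\mathbb R$,*
$$\mathbb E\big(f(\zeta)\zeta^*\big)=\mathbb E\big(f'(\zeta)w(\zeta)\big).$$

(iii) *For each $y\in[-1,1]$ there is $u\in[-U,U]$ such that $\mathbb E\big((\zeta\pm u)^*\big)=\pm y^*$.*

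*Proof.* The normalization is $2a_\epsilon(1+1/(p+\epsilon))=1$, so $1/2\le2a_\epsilon\le1$. Hence $\mathbb E\hat\zeta^p=2a_\epsilon(1+1/\epsilon)\le2/\epsilon$.

For (ii), put $w(s)=\rho(s)^{-1}\int_{|s|}^\infty t^{p-1}\rho(t)\,dt$. Explicitly,
$$w(s)=\frac{|s|^p}{1+\epsilon}\quad(|s|\ge1),\qquad w(s)=\frac1{1+\epsilon}+\frac{1-|s|^p}{p}\quad(|s|\le1).$$
The function $w\rho$ is integrable, vanishes at infinity and has derivative $-s^*\rho(s)$. Integration by parts gives the formula.

For (iii), the function $\eta(u)=\mathbb E((\zeta+u)^*)$ is continuous and odd. The variable $(\zeta+U)^*-\zeta^*$ is nonnegative. It is at least $2$ on the event $|\zeta|\le1$, which has probability at least $1/2$. Thus $\eta(U)\ge1$, and the intermediate value theorem applies. □

## 3. Main result

We first show that an accretive matrix is controlled by its diagonal, with constants independent of the dimension. Given weights $\omega_i>0$, we equip $\mathbb R^N$ with the norm and pairing
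$$\|z\|^p=\sum_i\omega_i|z_i|^p,\qquad\langle z,b\rangle=\sum_i\omega_iz_ib_i.$$

**Lemma 3.1.** *Let $D=(d_{ik})$ satisfy $\langle Dh,h^*\rangle\ge0$ for all $h\in\mathbb R^N$. Then $d_{ii}\ge0$ for all $i$, and for all $a,b\in\mathbb R^N$,*
$$\langle Da,a^*\rangle\le\kappa\sum_i\omega_id_{ii}|a_i|^p,\tag{5}$$
$$\langle Da,b^*\rangle\le c_p\sum_i\omega_id_{ii}\max\{|a_i|,|b_i|\}^p.\tag{6}$$

*Proof.* Testing on coordinate vectors gives $d_{ii}\ge0$. If $h$ is a bounded random vector with independent coordinates, then
$$0\le\mathbb E\langle Dh,h^*\rangle=\langle D\,\mathbb Eh,\mathbb E(h^*)\rangle+\sum_i\omega_id_{ii}\big(\mathbb E|h_i|^p-\mathbb Eh_i\cdot\mathbb E(h_i^*)\big).\tag{7}$$
Take $h_i=a_i\xi_i$, where the $\xi_i$ are independent copies of the variable in Lemma 2.3(i). Then (7) becomes
$$0\le-M_p^2\langle Da,a^*\rangle+(1+M_p^2)\sum_i\omega_id_{ii}|a_i|^p,$$
which is (5). To obtain (6), use Lemma 2.3(ii) to choose $h_i$ in (7) with $\mathbb Eh_i=-a_i$ and $\mathbb E(h_i^*)=b_i^*$. □

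We now apply this lemma to the derivative of a nonlinear mapping at a random point. Integration by parts turns the diagonal sums back into averages of the mapping itself, which yields a differential inequality. Because $\mu$ has no atoms, the norm of the random point can be made almost deterministic.

**Lemma 3.2.** *Put $\Lambda=5+2(U+1)$. Let $0<\epsilon\le1$ and $0<r\le R$, and let $F:\mathbb B(x_0,\Lambda\epsilon^{-1/p}R)\to E$ be Lipschitz and accretive. Then for all $x\in\mathbb B(x_0,R)$,*
$$\|Fx-Fx_0\|\le c_p\,\epsilon^{-\theta}\Big(\frac Rr\Big)^{\kappa(1+\epsilon)}\chi\big(F(\mathbb B(x_0,r))\big).\tag{8}$$

*Proof.* Replacing $F$ by $F(x_0+R\,\cdot)$, we may assume that $x_0=0$ and $R=1$. Composing with the radial retraction, we extend $F$ to a bounded Lipschitz mapping on $E$. Its accretivity will be used only in the original ball.

Fix $m>\chi(F(\mathbb B(0,r)))$ and a finite set $K$ with $F(\mathbb B(0,r))\subset K+\mathbb B(0,m)$. Put
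$$\gamma=\kappa(1+\epsilon),\qquad L=(5/\epsilon)^{1/p},\qquad t_0=r/L,\qquad Q=mL^{p-1}t_0^{-\gamma}.$$
Then $t_0<1$. Since $(5/\epsilon)^\epsilon\le5$, we also have $Q\le c_p\,m\,\epsilon^{-\theta}r^{-\gamma}$. By density and continuity, it therefore suffices to prove
$$\langle Fx-F0,y^*\rangle\le c_pQ\tag{9}$$
for simple functions $x,y\in E$ with $\|x\|\le1$ and $\|y\|=1$.

**Step 1. Reduction to finite dimension.** Let $g=\max\{|x|,|y|\}$, so that $\|g\|^p\le2$. Partition the support of $g$ into finitely many sets of positive measure on which $x$ and $y$ are constant. Divide each of these into $n$ parts of equal measure, and call the resulting sets $\Omega_1,\dots,\Omega_N$.

Put $e_i=g1_{\Omega_i}$ and $\omega_i=\|e_i\|^p$. We identify $z\in\mathbb R^N$ isometrically with $\sum z_ie_i\in E$. The functions $x,y$ then belong to $\mathbb R^N$, and their coordinates lie in $[-1,1]$.

Define $G:\mathbb R^N\to\mathbb R^N$ by $(Gz)_i=\omega_i^{-1}\langle Fz,e_i^*\rangle$. The $e_i$ have disjoint supports, so
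$$\langle Gz,h^*\rangle=\langle Fz,h^*\rangle\qquad(z,h\in\mathbb R^N),\tag{10}$$
where the right side uses the pairing of $E$ with $L^{p'}(\mu)$. Hence $\operatorname{Lip}(G)\le\operatorname{Lip}(F)$, and $G$ is accretive in the ball of radius $\Lambda\epsilon^{-1/p}$.

Let $\zeta=(\zeta_1,\dots,\zeta_N)$ have independent coordinates with density $\rho$. By Lemma 2.4(iii), there is $u\in\mathbb R^N$ with $|u_i|\le U$ and
$$\mathbb E\big((\zeta\pm u)^*\big)=\pm y^*.\tag{11}$$
Put $v^+=x+u$ and $v^-=-u$. Their coordinates are at most $U+1$ in modulus, and their norms are at most $2(U+1)$.

Let $S=\sum\omega_i\hat\zeta_i^p$. By the law of large numbers, $S$ converges in mean, as $n\to\infty$, to the constant $\|g\|^p\,\mathbb E\hat\zeta_1^p\le4/\epsilon$. The event $\mathcal G=\{S<L^p\}$ therefore satisfies
$$\mathbb E\big((1+S)1_{\mathcal G^c}\big)\to0.\tag{12}$$
On $\mathcal G$ we have $\|\zeta\|<L$. Below, $o(1)$ refers to $n\to\infty$ with all other data fixed. It is uniform in $t\in[t_0,1]$ and $s\in[0,1]$.

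**Step 2. Estimates for the derivative.** Let $Z=t\zeta+sv^\pm$, with $t\in[t_0,1]$ and $s\in[0,1]$, and put
$$H(Z)=\mathbb E\langle GZ,\zeta^*\rangle.$$
The vector $Z$ has a density. By Rademacher's theorem, $D=G'(Z)$ exists almost surely. Applying Lemma 2.4(ii) in the $i$-th coordinate, with the others fixed, and summing over $i$, we get
$$H(Z)=t\,\mathbb E\sum_i\omega_id_{ii}w(\zeta_i).\tag{13}$$

On $\mathcal G$, we have $\|Z\|<\Lambda\epsilon^{-1/p}$, so $D$ satisfies the hypothesis of Lemma 3.1. Let $a\in\{\zeta,v^+,v^-\}$ and $b\in\{\zeta,\zeta+u,\zeta-u\}$. Then $|a_i|,|b_i|\le(U+1)\hat\zeta_i$, and $\hat\zeta_i^p\le(1+\epsilon)w(\zeta_i)$.

Off $\mathcal G$, both $\langle Da,b^*\rangle$ and the sum in (13) are at most $c_p\operatorname{Lip}(F)S$ in modulus. By (12), their contributions to the expectations are $o(1)$. Thus (5), (6) and (13) give
$$\mathbb E\langle D\zeta,\zeta^*\rangle\le\frac\gamma tH(Z)+o(1),\tag{14}$$
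$$\mathbb E\langle Da,b^*\rangle\le\frac{c_p}tH(Z)+o(1).\tag{15}$$

The function $\mathbb E\langle GZ,b^*\rangle$ is Lipschitz in $t$ and $s$. Its difference quotients are expectations of variables dominated by $c_p\operatorname{Lip}(F)S$. Its partial derivatives are therefore $\mathbb E\langle D\zeta,b^*\rangle$ and $\mathbb E\langle Dv^\pm,b^*\rangle$.

**Step 3. The small ball.** Put $\psi_0=\zeta^*$ and $\psi_1=(\zeta+u)^*+(\zeta-u)^*$. We claim that
$$\mathbb E\langle F(t_0\zeta),\psi_l\rangle\le c_p\,mL^{p-1}+o(1),\qquad l=0,1.\tag{16}$$
As an element of $L^{p'}(\mu)$, each $\psi_l$ has the form $\sum X_ie_i^*$. The $X_i$ are independent and symmetric, with $|X_i|\le c_p\hat\zeta_i^{p-1}$. In particular, $\|\psi_l\|_{p'}\le c_pS^{1/p'}$.

Fix $k\in K$ and put $k_i=\int_{\Omega_i}kg^{p-1}d\mu$. Since $kg^{p-1}$ is integrable, $\sum|k_i|$ is bounded independently of $n$, and $\max_i|k_i|\to0$. With $q=\min\{2,p'\}>1$, conditioning on the $|X_i|$ gives
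$$\mathbb E|\langle k,\psi_l\rangle|^q\le\mathbb E\Big(\sum_ik_i^2X_i^2\Big)^{q/2}\le\sum_i|k_i|^q\,\mathbb E|X_i|^q\to0.$$
On $\mathcal G$ we have $\|t_0\zeta\|<r$, and so
$$\langle F(t_0\zeta),\psi_l\rangle\le\sum_{k\in K}|\langle k,\psi_l\rangle|+c_p\,mL^{p-1}.$$
The complement of $\mathcal G$ contributes $o(1)$, by (12) and the boundedness of $F$. This proves (16).

**Step 4. Dilation.** By (14), the function $\Phi(t)=H(t\zeta)$ satisfies $(t^{-\gamma}\Phi(t))'\le o(1)$ on $[t_0,1]$. Together with (16), this yields
$$\Phi(t)\le c_pQt^\gamma+o(1).\tag{17}$$
By (15) and (17), the derivative of $\mathbb E\langle F(t\zeta),\psi_1\rangle$ is at most $c_pQt^{\gamma-1}+o(1)$. Integrating from $t_0$ to $1$ and using (16) again, we obtain
$$\mathbb E\langle F\zeta,\psi_1\rangle\le c_pQ+o(1).\tag{18}$$

**Step 5. Translation.** Fix a sign and put $\Psi(s)=H(\zeta+sv^\pm)$. By (15) we have $\Psi'\le c_p\Psi+o(1)$, and by (17) we have $\Psi(0)\le c_pQ+o(1)$. Gronwall's inequality gives $\Psi(s)\le c_pQ+o(1)$ on $[0,1]$. Another use of (15) then gives
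$$\frac d{ds}\,\mathbb E\langle F(\zeta+sv^\pm),(\zeta\pm u)^*\rangle\le c_pQ+o(1).$$
We integrate over $[0,1]$, add the inequalities for the two signs and apply (18). The result is
$$\mathbb E\langle F(x+\zeta+u),(\zeta+u)^*\rangle+\mathbb E\langle F(\zeta-u),(\zeta-u)^*\rangle\le c_pQ+o(1).\tag{19}$$

On $\mathcal G$, the accretivity of $F$ gives
$$\langle Fx,(\zeta+u)^*\rangle\le\langle F(x+\zeta+u),(\zeta+u)^*\rangle,$$
$$\langle F0,(\zeta-u)^*\rangle\le\langle F(\zeta-u),(\zeta-u)^*\rangle.$$
Add these inequalities and take expectations. By (11), (12) and (19),
$$\langle Fx-F0,y^*\rangle\le c_pQ+o(1).$$
The left side does not depend on $n$, so (9) follows. □

The Lipschitz constant of $F$ does not occur in (8). This allows us to pass to arbitrary m-accretive operators.

**Theorem 3.3.** *Let $1<p<\infty$, $p\ne2$, and let $\mu$ be a nonzero atomless $\sigma$-finite measure. Let $A$ be an m-accretive operator on real $L^p(\mu)$, let $x_0\in D(A)$, and let $0<r\le R$. Then*
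$$\operatorname{diam}A(\mathbb B(x_0,R))\le c_p\,\Gamma(R/r)\,\chi\big(A(\mathbb B(x_0,r))\big),\tag{20}$$
$$\sup\{\|y\|:y\in A(\mathbb B(x_0,R))\}\le c_p\,\Gamma(R/r)\sup_{x\in\mathbb B(x_0,r)}|Ax|,\tag{21}$$
*where $\Gamma(t)=t^{\kappa_p}(1+\log t)^{(\kappa_p+p-1)/p}$. Moreover, the operator*
$$A_\star x=\|x\|^{\kappa_p-1}x$$
*is m-accretive, so the power $t^{\kappa_p}$ cannot be replaced by a smaller power in either inequality.*

*Proof.* Apply Lemma 3.2 to $A_\lambda$ with $\epsilon=(1+\log(R/r))^{-1}$. Since $(R/r)^\epsilon\le e$, we obtain
$$\operatorname{diam}A_\lambda(\mathbb B(x_0,R))\le c_p\,\Gamma(R/r)\,\chi\big(A_\lambda(\mathbb B(x_0,r))\big).\tag{22}$$
This holds for all $\lambda>0$, $x_0\in E$ and $0<r\le R$.

To prove (20), let $x,x'\in\mathbb B(x_0,R)$, $y\in Ax$, $y'\in Ax'$ and $y_0\in Ax_0$. Choose $\lambda$ so small that $\lambda\|y_0\|\le r/2$ and that $x+\lambda y$ and $x'+\lambda y'$ lie in $\mathbb B(x_0,2R)$. By Lemma 2.2(ii), both $y$ and $y'$ belong to $A_\lambda(\mathbb B(x_0,2R))$.

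Since $J_\lambda^A(x_0+\lambda y_0)=x_0$, the resolvent maps $\mathbb B(x_0,r/2)$ into $\mathbb B(x_0,r)$. Hence Lemma 2.2(i) gives
$$A_\lambda(\mathbb B(x_0,r/2))\subset A(\mathbb B(x_0,r)).$$
Now (22), with radii $r/2$ and $2R$, bounds $\|y-y'\|$ by the right side of (20).

Next, (22) with radii $r$ and $2R$ gives the implication
$$\sup_{z\in\mathbb B(x_0,r)}\|A_\lambda z\|\le m\quad\Longrightarrow\quad\sup_{z\in\mathbb B(x_0,2R)}\|A_\lambda z\|\le c_p\,\Gamma(R/r)\,m.\tag{23}$$
By Lemma 2.2(ii), the hypothesis of (23) holds for every $\lambda$ with $m=\sup_{x\in\mathbb B(x_0,r)}|Ax|$. Writing $y=A_\lambda(x+\lambda y)$ with $\lambda$ small proves (21).

It remains to examine $A_\star$. Put $k=\kappa-1=M_p^{-2}$. The mapping $A_\star$ is continuously differentiable, and $A_\star'(0)=0$. For $x\ne0$, Lemma 2.3(iii) gives
$$\begin{aligned}\langle A_\star'(x)h,h^*\rangle&=\|x\|^k\|h\|^p+k\|x\|^{k-p}\langle h,x^*\rangle\langle x,h^*\rangle\\&\ge(1-kM_p^2)\|x\|^k\|h\|^p=0.\end{aligned}$$
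Integration along segments shows that $A_\star$ is accretive. It is m-accretive by Theorem 2.1. Finally, $A_\star(\mathbb B(0,r))=\mathbb B(0,r^\kappa)$ for every $r>0$, which proves that the exponent is optimal. □

**Remark 3.1.** We comment on the scope of the theorem.

(i) The assumption $p\ne2$ is necessary. In a Hilbert space, the identity minus the metric projection onto a ball is m-accretive and vanishes exactly on that ball.

(ii) The absence of atoms is also necessary. If $a$ is an atom, then $x\mapsto\max\{x(a)-1,0\}1_a$ is m-accretive, vanishes near the origin and is not zero.

(iii) By (20), an m-accretive operator is constant as soon as the image of a single ball centred in its domain is relatively compact. For m-accretive operators on scalar $L^p$, this strengthens the constancy theorem of Wu [11]: continuity is dropped, one ball suffices, and the statement becomes quantitative. The results of [11] also cover spaces and domains not considered here.

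(iv) We do not know whether the logarithmic factor can be removed. In particular, we do not decide whether a nonzero m-accretive operator can satisfy $|Ax|=o(\|x\|^{\kappa_p})$ at the origin.

Letting $R\to\infty$, we obtain a global counterpart of the local boundedness theorem of [5].

**Corollary 3.4.** *Let $E$ be as in Theorem 3.3, and let $A$ be m-accretive on $E$. If $D(A)$ is not meagre, in particular if it has an interior point, then $D(A)=E$ and there is $c>0$ such that*
$$\|y\|\le c\,\Gamma(1+\|x\|)\qquad(x\in E,\ y\in Ax).$$
*In particular, every continuous accretive mapping $E\to E$ is bounded on bounded sets.*

*Proof.* The closed sets $\{x:\sup_\lambda\|A_\lambda x\|\le m\}$, $m\in\mathbb N$, cover $D(A)$. One of them therefore contains a ball $\mathbb B(x_0,r)$. By (23), there is $c$ such that $\|A_\lambda x\|\le c\,\Gamma(1+\|x\|)$ for all $x$ and $\lambda$. Lemma 2.2(iii) gives $D(A)=E$. For $y\in Ax$, write $y=A_\lambda(x+\lambda y)$ and let $\lambda\to0$. The last assertion follows from Theorem 2.1. □

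The last assertion also fails in infinite-dimensional Hilbert spaces. If $(e_n)$ is orthonormal, the gradient of $\sum_n\langle x,e_n\rangle^{2n}$ is continuous and monotone, but is unbounded on the unit ball.

Letting $r\to0$ instead, we obtain unique continuation.

**Corollary 3.5.** *Let $E$ be as in Theorem 3.3, and let $s>\kappa_p$.*

(i) *If $A$ is m-accretive and $|Ax|\le c\|x-x_0\|^s$ on a neighbourhood of $x_0$, then $Ax=\{0\}$ for all $x\in E$. This is false for $s=\kappa_p$.*

(ii) *Let $O\subset E$ be open and connected, and let $F:O\to E$ be locally Lipschitz and accretive. If*
$$\liminf_{r\to0}r^{-s}\chi\big(F(\mathbb B(x_0,r))\big)<\infty$$
*at one point $x_0\in O$, then $F$ is constant.*

*Proof.* (i) For each $R$, we have $r^s\Gamma(R/r)\to0$ as $r\to0$. By (21), all values of $A$ are zero. Since $I+A$ is onto, $D(A)=E$. The operator $A_\star$ is a counterexample for $s=\kappa_p$.

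(ii) Choose $\epsilon\in(0,1]$ with $\kappa(1+\epsilon)<s$. Take $R$ so small that Lemma 3.2 applies at $x_0$. Letting $r\to0$ in (8) along a suitable sequence shows that $F$ is constant near $x_0$. Thus the interior $O_0$ of $\{x\in O:Fx=Fx_0\}$ is nonempty.

Let $z\in O\cap\overline{O_0}$. Choose $R>0$ such that $\mathbb B(z,2\Lambda R)\subset O$ and $F$ is Lipschitz on this ball. Pick $z'\in O_0$ with $\|z-z'\|<R$. Lemma 3.2 at $z'$, with $\epsilon=1$ and $r$ small, shows that $F$ is constant on $\mathbb B(z',R)$. Hence $z\in O_0$. By connectedness, $O_0=O$. □

## 4. Applications

In this section we apply these results to nonexpansive mappings and to problem (1). We keep the assumptions on $p$ and $\mu$ from Section 2.

**Theorem 4.1.** *Let $O\subset L^p(\mu)$ be open and connected, and let $T:O\to L^p(\mu)$ be nonexpansive. Suppose that*
$$\|Tx-x\|\le c\|x-x_0\|^s\tag{24}$$
*on a neighbourhood of some $x_0\in O$. If $s>\kappa_p$, then $T$ is the identity. For $s=\kappa_p$ the conclusion fails, even when $O=L^p(\mu)$.*

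*Proof.* The mapping $I-T$ is Lipschitz and accretive, and it vanishes at $x_0$. If $s>\kappa_p$, it is zero by Corollary 3.5(ii).

For the second assertion, take $T=J_1^{A_\star}$. Its only fixed point is $0$, and $\|x-Tx\|=\|Tx\|^{\kappa}\le\|x\|^{\kappa}$. □

The first assertion extends to self-mappings of Bochner spaces, including the space $L^p(0,T;W^{1,p}(\Omega))$ that appears in [9]. We do not claim that the exponent is optimal for each target space.

**Theorem 4.2.** *Let $X$ be a smooth and strictly convex real Banach space. If a nonexpansive self-mapping $T$ of $L^p(\mu;X)$ satisfies (24) near some $x_0$, with $s>\kappa_p$, then $T$ is the identity.*

*Proof.* After a translation, we may assume that $x_0=0$, so that $T0=0$. Fix $x\ne0$, and consider the finite atomless measure $d\nu=\|x(\cdot)\|_X^p\,d\mu$ on $\{x\ne0\}$. Let $j_X$ be the normalized duality mapping of $X$, and define
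$$\iota\varphi=\varphi x,\qquad\pi f=\frac{\langle f(\cdot),j_Xx(\cdot)\rangle}{\|x(\cdot)\|_X^2}.$$
The function $\pi f$ is measurable because $j_X$ is norm-to-weak\* continuous. The map $\iota:L^p(\nu)\to L^p(\mu;X)$ is a linear isometry. The map $\pi$ acts in the opposite direction, has norm one and satisfies $\pi\iota=I$.

Thus $\pi T\iota$ is nonexpansive on $L^p(\nu)$ and satisfies (24) at the origin. By Theorem 4.1 it is the identity, so $\pi Tx=1$. Consequently
$$\|x+Tx\|\ge\|\pi(x+Tx)\|=2\|x\|,\qquad\|Tx\|\le\|x\|.$$
Since $L^p(\mu;X)$ is strictly convex, $Tx=x$. □

We finally return to (1). Let $2<p<\infty$, let $\Omega$ be a bounded domain in a Euclidean space, and let $W=L^p(0,T;L^p(\Omega))=L^p((0,T)\times\Omega)$. In this space
$$\|x+h\|^2\le\|x\|^2+2\langle h,jx\rangle+(p-1)\|h\|^2$$
(see [12]), so the smoothness inequality used in [9] holds with the constant $p-1$.

**Lemma 4.3.** [9, Lemma 3.2] *Let $C\subset W$ be closed and convex. For $i=1,\dots,N$, let $A_i$ be m-accretive with $\overline{D(A_i)}\subset C$, let $B_i:C\to W$ be $\alpha_i$-inverse strongly accretive, and let $0<r_i\le2\alpha_i/(p-1)$. Let $a_0,\dots,a_N$ be positive with sum $1$. Suppose that the solution set $\Sigma$ of (1) is nonempty. Then the mapping $P:C\to C$ in (2) is nonexpansive, and its fixed point set is $\Sigma$.*

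**Theorem 4.4.** *Under the assumptions of Lemma 4.3, suppose that $C$ has nonempty interior and that $\Sigma\ne W$. Then $\Sigma$ is nowhere dense. For every interior point $x_0$ of $C$ and every $s>\kappa_p$,*
$$\lim_{r\to0}\ r^{-s}\sup_{x\in\mathbb B(x_0,r)}\|x-Px\|=\infty.\tag{25}$$
*If $C=W$, then for each $x_0$ there is $c>0$ such that*
$$\sup_{x\in\mathbb B(x_0,r)}\|x-Px\|\ge\frac{c\,r^{\kappa_p}}{(1+\log(1/r))^{\theta}}\qquad(0<r\le1).\tag{26}$$
*The exponent $\kappa_p$ cannot be lowered in either statement.*

*Proof.* First, $\Sigma\neq C$. Otherwise $C\subset D(A_1)$, and Corollary 3.4 gives $D(A_1)=W$. Then $\Sigma=C=W$, contrary to the assumption.

Suppose that (25) fails. Then $Px_0=x_0$, and Corollary 3.5(ii) shows that $I-P$ vanishes on the interior of $C$. By continuity $\Sigma=C$, which is impossible. This proves (25). It follows that the closed set $\Sigma$ has no interior point.

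If $C=W$, then $I-P$ is m-accretive by Theorem 2.1. Choose $R\ge1$ such that $\mathbb B(x_0,R)\not\subset\Sigma$. Inequality (21), together with $\Gamma(R/r)\le\Gamma(R)\Gamma(1/r)$, gives (26).

For optimality, take $C=W$, $N=1$, $A_1=A_\star$ and $B_1=0$. Then $\Sigma=\{0\}$ and $\|x-Px\|\le r_1\|x\|^{\kappa_p}$. □
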